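# Minimum AoII in Pull-Based Sampling of Continuous Time Markov Chains with Preemption Is NP-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cosandal, Akar and Ulukus analyzed the age of incorrect information (AoII) of a continuous time Markov chain (CTMC) that is sampled on request. In their model, a change of state aborts the transmission in progress, and requests are Poisson with a rate that depends on the current estimate. We ask how far these policies can be improved under a sampling budget. We first give five-state sources on which they lose an arbitrarily large factor, even with an arbitrarily large multiple of the budget. We then show that, for all constants $c$ and $\varepsilon>0$, it is NP-hard to approximate the minimum mean AoII of an $N$-state source within a factor $2^{N^{1-\varepsilon}}$, even if the budget may be exceeded by a factor $(\log N)^c$. When the input numbers are polynomially bounded, every polynomial factor remains NP-hard under any constant factor of extra budget. The hard instances have a single source with a known generator and only two distinct holding rates. All sources we construct are non-reversible and contain states that are much faster than the channel.

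## I. Introduction

A monitor that tracks a remote source is harmed more by a long error than by a short one. The age of incorrect information (AoII) [2] captures this by charging, at each instant, the time since the estimate was last correct. In [1], the mean AoII and the sampling rate of a CTMC source are computed for a push-based system, in which the sensor decides when to sample, and for a pull-based system, in which the monitor decides. The pull requests there are Poisson with an estimate-dependent rate, and finding optimum policies with Markov decision processes is proposed as future work.

This program has since been carried out for several neighboring models. In [3] and [4], optimum push-based thresholds are obtained from a semi-Markov decision process with one state per source state. In [6], a similar formulation gives optimum pull policies for a discrete time source and a zero-delay channel, while reinforcement learning is used for a unit-delay channel. In [5], a discounted discrete time pull problem with source-independent packet losses is reduced to a state consisting of the last received value and the time since its reception. On the negative side, general partially observed decision processes are hard to solve and to approximate [7], [8], but those reductions let the actions steer the hidden state. Age minimization is also NP-hard when many interfering links must be scheduled [9]. We know of no earlier hardness result for timing the requests to a single uncontrolled source with exact samples.

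The pull-based model of [1] differs from those of [5] and [6] in an important respect. A transmission is aborted when the source moves, and it is not repeated until the monitor asks again. Hence, a sample of a state with holding rate $\sigma_j$ survives a channel of rate $\mu$ with probability $\mu/(\mu+\sigma_j)$. Fast states are nearly invisible, and after each delivery the monitor has to choose a whole set of request times. We show that this choice can encode set cover.

Our constructions use a *trap*, which is a set of states in which the source stays for a long time and is rarely visible. If the monitor receives one state of the trap as the source enters, then the returns of the source to that state keep resetting the AoII at no cost. If it misses the entry, then a second chance is very expensive. This turns a small shortage of samples into a large increase of the AoII.

Our contributions are as follows: i) we show that the Poisson policies of [1] can be improved by unbounded factors in AoII and sampling rate simultaneously, already with five states (Theorem 1); ii) we prove that the minimum AoII is NP-hard to approximate within $2^{N^{1-\varepsilon}}$, even with a polylogarithmic factor of extra budget (Theorem 2); iii) we deduce hardness for the synthesis of finite-state controllers and for the Lagrangian cost (Corollary 1). These are worst-case results, and they use non-reversible sources with large $\max_j\sigma_j/\mu$.

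## II. Preliminaries

Logarithms are to base 2. The size $n$ of a set cover instance is its number of elements plus its number of sets. We use the following weak form of the gap hardness of set cover [10].

**Fact 1.** *There is a constant $c_0>0$ such that, given an instance of size $n$ and an integer $k_0\ge1$, it is NP-hard to distinguish whether some cover has at most $k_0$ sets or every cover has at least $K_0=\lceil c_0k_0\log n\rceil$ sets.*

We may assume that $n$ is large, that a cover exists, and that $K_0$ is at most the number of sets, since the other instances are easy to decide.

A *maze* $G$ is a directed graph with layers $V_1,\dots,V_m$, in which each edge leads from a layer to the next and some nodes are *lit*. A *route* is a path from $V_1$ to $V_m$, and every node must lie on a route. A set $S\subseteq\{1,\dots,m\}$ *blocks* $G$ if every route has a lit node in a layer indexed by $S$. We consider only mazes that can be blocked, and we write $\mathrm{bl}(G)$ for the least size of a blocking set.

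A set cover instance with $m$ sets gives a maze made of disjoint paths, one for each element. The $\ell$th node on a path is lit if the element belongs to the $\ell$th set. Blocking sets are then exactly the covers.

Blocking is a special case of the label cut problem [11], in which the labels appear in a fixed order. We amplify its gap by composing an instance with itself, which is a standard device (see, e.g., [12]).

To form $G\otimes G'$, replace each node $u$ of $G$ by a copy of $G'$. The copy keeps its lit nodes if $u$ is lit, and has none otherwise. For each edge $u\to u'$, join the entire last layer of the copy of $u$ to the entire first layer of the copy of $u'$. The layers are indexed by pairs in lexicographic order, so the numbers of layers and of nodes both multiply.

**Lemma 1.** $\mathrm{bl}(G\otimes G')=\mathrm{bl}(G)\,\mathrm{bl}(G')$.

*Proof.* For a set $S$ of pairs, let $S_\ell=\{\ell':(\ell,\ell')\in S\}$ and $U=\{\ell:S_\ell\text{ blocks }G'\}$. A route of the product consists of a route of $G$ and a freely chosen route of $G'$ for each of its nodes. The latter can be chosen to escape $S$ unless the node is lit and its layer is in $U$. Thus, $S$ blocks the product if and only if $U$ blocks $G$. This gives the lower bound, and a product of two minimum blocking sets attains it. ∎

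We also use the maximal form of Hoeffding's inequality [13]: a fair $\pm1$ walk reaches distance $y$ from its start within $j$ steps with probability at most $2e^{-y^2/(2j)}$.

## III. System Model

We use the pull-based system of [1]. The source $X(t)$ is an irreducible CTMC with $N$ states, generator $\boldsymbol Q$ and holding rates $\sigma_i=-q_{ii}$.

A request that finds the sensor idle starts a transmission of the current state and counts as one sample. Other requests are ignored. A transmission takes an $\mathrm{Exp}(\mu)$ time. If the source jumps first, the transmission is preempted and the sensor becomes idle. Equivalently, there is an independent Poisson process of *completion marks* of rate $\mu$, and a transmission is delivered if a mark precedes the next jump.

The estimate $\hat X(t)$ is the last delivered value, and $\hat X(0)=X(0)$ is a fixed state. Every delivery synchronizes the monitor with the source. Let
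$$\mathrm{AoII}(t)=t-\sup\{s\le t:X(s)=\hat X(s)\}.$$

A *policy* is any measurable causal rule that chooses request times from the past deliveries and a private random seed. For every sequence of observations, it must make finitely many requests in each bounded interval. With $n(T)$ denoting the number of samples in $[0,T]$, its performance is
$$\mathrm{AoII}=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\mathrm{AoII}(t)\,dt,\qquad R=\limsup_{T\to\infty}\frac{\mathbb E[n(T)]}{T}.$$
The *rate* of any other type of event is defined in the same way as $R$.

We write $\mathrm{AoII}^*(b)$ for the infimum of the AoII over policies with $R\le b$. We write $\mathrm{AoII}^{\rm P}(b)$ for the infimum over the Poisson policies of [1], which request at rate $\lambda_i\ge0$ while $\hat X(t)=i$.

A *finite-state controller* is a policy driven by a finite CTMC with rational rates. Some of its transitions, possibly self-loops, issue requests. At a delivery, its state is updated as a function of its present state and the delivered value. This class includes policies built from Erlang and other phase-type timers.

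## IV. Analytical Method

Our upper bounds on the AoII come from hitting times. Let $H(i,j)$ be the mean time for the source to reach $j$ from $i$, with $H(i,i)=0$, and let $H_{\max}$ be its maximum. Let $F(t)$ be the time from $t$ until the system is next in sync. Integrating over each out-of-sync interval gives
$$\int_0^TF(t)\,dt=\int_0^T\mathrm{AoII}(t)\,dt+\mathrm{AoII}(T)F(T).\tag{1}$$
Since every delivery synchronizes, $F(t)$ is at most the time the source needs to reach $\hat X(t)$. By the Markov property,
$$\mathrm{AoII}\le\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\big[H(X(t),\hat X(t))\big]\,dt.\tag{2}$$

A *trap* with parameters $(W,M,P)$, where $P\ge1$, is a set of states that the source traverses in independent and identically distributed loops, with the following properties:

- From any of its states, the mean time to the end of the current loop is at most $2W$.
- A full loop visits any given state of the trap with probability at least $1/(2P)$.
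- After each loop, the source leaves the trap with probability $1/M$.

Let $i$ and $j$ lie in one trap. Starting from $i$, the mean number of loops used until the source hits $j$ or leaves is at most $1+2P\le3P$. Each loop takes mean time at most $2W$ and ends in an exit with probability $1/M$. Therefore,
$$H(i,j)\le3P\,(2W+H_{\max}/M).\tag{3}$$

### A. Poisson Pulls on a Five-State Source

Fix an integer $M\ge10$, let $\mu=M$, and consider the source in Table I, started in state 1. State 2 warns that the source is about to enter $\{3,4,5\}$. A stay in $\{4,5\}$ is called a *pause*, and has mean $W=M^5$. The set $\{3,4,5\}$ is a trap with parameters $(W,M,1)$, whose loop is a stay in state 3 followed by a pause.

**Table I.** Transition rates of the five-state source.

| From | To | Rate |
|---|---|---|
| 1 | 2 | $M^{-6}$ |
| 2 | 3 | $M^{-3}$ |
| 3 | 4 | $1$ |
| 4 (resp. 5) | 5 (resp. 4) | $M^8$ |
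| 4 or 5 | 3 | $(1-1/M)M^{-5}$ |
| 4 or 5 | 1 | $M^{-6}$ |

**Theorem 1.** *For this source,*
$$\mathrm{AoII}^*\!\left(\frac5{M^2}\right)\le96M^5,\qquad \mathrm{AoII}^{\rm P}\!\left(\frac1{24M}\right)\ge\frac{M^6}{384}.$$
*Hence, for every $C\ge1$ there are a five-state source, a channel rate and a budget $b$ with $\mathrm{AoII}^{\rm P}(Cb)\ge C\,\mathrm{AoII}^*(b)$.*

*Proof.* A *cycle* runs between successive entries to state 1. Its mean length is $M^6+M^3+M(1+W)\in[2M^6,3M^6]$. The mean residual length from any state is at most $3M^6$, and a cycle visits each state with probability at least $1/2$. Hence $H_{\max}\le9M^6$, and (3) gives $H\le33M^5$ within the trap.

*Upper bound.* The monitor always sends Poisson background requests at rate $M^{-2}$. It is *alert* while the last delivered value is 2 and that delivery is less than $M^4$ old. While alert, it also requests at the points of a second Poisson process, of rate $M$.

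Call a cycle *good* if the following three events occur:

- During the stay in state 2, a background request is followed by a completion mark.
- During the first stay in state 3, a point of the second process is followed by a completion mark.
- These two stays together last less than $M^4$.

Each event fails with probability at most $2/M$, the last one by Markov's inequality. In a good cycle, state 3 is delivered during its first stay, which ends the alert. The mean alert time per cycle is therefore at most $M^3+1+(6/M)M^4\le8M^3$. This gives
$$R\le M^{-2}+\frac{M\cdot8M^3}{2M^6}=\frac5{M^2}.$$

We have $X=\hat X=1$, or both lie in the trap, except during the following periods: in state 1 before the first delivery, in state 2, in the first stay in state 3, and in the rest of a cycle that is not good. Their mean total length per cycle is at most
$$(M^2+1)+M^3+1+(6/M)\,2M^6\le14M^5,$$
which is a fraction at most $7/M$ of the time. By (2), $\mathrm{AoII}\le33M^5+(7/M)\,9M^6=96M^5$.

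*Lower bound.* Fix a Poisson policy. Call a cycle *caught* if the source enters the trap with $\hat X\in\{1,2\}$ and a delivery occurs before it leaves. Condition on such an entry, and let $\lambda$ be the request rate, which stays constant until the first delivery.

A stay in state 3 that begins before this delivery produces it with probability
$$\theta=\frac{\lambda M}{(\lambda+1)(M+1)}.$$
Otherwise, a pause follows. In the pause, an idle sensor receives a request before the pause ends with probability $a=\lambda W/(1+\lambda W)$. The resulting sample is preempted by a jump between 4 and 5 with probability at least $1-M^{-6}$. Thus, the mean number of samples in the pause is at least
$$s=\frac{a}{1-a(1-M^{-6})}=\frac{\lambda MW}{M+\lambda}.$$
Since $1-\theta=(\lambda+M+1)/((\lambda+1)(M+1))$, we have $(1-\theta)s\ge\theta W$.

Sum over the stays in state 3. The probability that the first delivery carries state 3 is then at most $1/W$ times the mean number of samples in the cycle. The same bound holds for states 4 and 5 together, since a sample of either is delivered with probability at most $M^{-7}\le1/W$.

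If $R\le1/(24M)$, there are at most $W/8$ samples per cycle on average, so at most a quarter of the cycles are caught.

A cycle that is not caught is out of sync throughout its stay in the trap or throughout its stay in state 1. Indeed, if $\hat X$ already lies in the trap at the entry, then nothing was delivered in state 1. Each of these two stays ends with intensity at most $M^{-6}$, so it is shorter than $M^6/4$ with probability at most $1/4$. Hence, at least a quarter of the cycles contribute an area of at least $M^{12}/32$ under the AoII curve. Dividing by $3M^6$ gives $\mathrm{AoII}\ge M^6/384$. ∎

### B. The Source of a Maze

Let $G$ be a maze with $m$ layers and $v$ nodes, of which $n_1$ lie in $V_1$. A *random route* starts at a uniform node of $V_1$ and follows uniform outgoing edges. Let $P$ be an integer such that every route has probability at least $1/P$. Let $M\ge32m^2P^2$ be a power of 2, and set
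$$r=80(m+2)\log M,\qquad W=M^4,\qquad\mu=rM^5,\qquad\Lambda=\mu W.\tag{4}$$

The source is assembled from *positions*. A *slow* position is a single state. A *fast* position is a pair of states, entered through its first member, between which the source alternates. A *window* is a line of $r$ positions, and takes an Erlang time of mean 1 to cross. The source has the following parts:

- The *beacon* is one window of slow positions. The source starts in its first state.
- The *decoy* is a series of $m$ windows of fast positions.
- There are two identical *traps*. Each has one window for every node of $G$, which is slow if the node is lit and fast otherwise. Each also has one more fast position, its *pause*.

**Table II.** Transition rates of the source of a maze.

| From | To | Rate |
|---|---|---|
| a window position other than the last | the next position | $r$ |
| end of the beacon | start of the decoy | $r(1-M^{-3})$ |
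| end of the beacon | start of window $u\in V_1$, in each trap | $rM^{-3}/(2n_1)$ |
| end of a decoy window | start of the next one, or of the beacon after the last | $r$ |
| end of window $u\notin V_m$ | start of window $u'$ in the same trap, for $u\to u'$ | $r/\mathrm{outdeg}(u)$ |
| end of window $u\in V_m$ | the pause of the same trap | $r$ |
| a pause | start of window $u\in V_1$ in the same trap | $(1-1/M)/(n_1W)$ |
| a pause | start of the beacon | $1/(MW)$ |
| a fast window state | its partner | $\Lambda-r$ |
| a pause state | its partner | $\Lambda-1/W$ |

The chain is irreducible. Slow states have holding rate $r$, fast states have holding rate $\Lambda$, and
$$\max\{v,(2m+1)r\}\le N\le8vr\le2^{11}v^2\log M.\tag{5}$$

We realize the source by uniformization. *Ticks* arrive as a Poisson process of rate $\Lambda$. Independently, each tick is labeled an *advance* with probability $r/\Lambda$, a *release* with probability $1/(W\Lambda)$, and neither otherwise. An advance moves the source out of a window position, and a release moves it out of a pause, with independent routing choices. Any other tick swaps a fast state with its partner and leaves a slow state unchanged. In particular, every tick is a jump when the source is in a fast state.

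A *round* runs between successive entries to the beacon. A *pass* is one traversal of a random route, and a loop of a trap is a pass followed by a pause. The mean length of a round is $1+m+M^{-3}(MW+(M-1)m)$, so the rate $\rho$ of rounds satisfies
$$\frac1{2M^2}\le\rho\le\frac1{M^2}.\tag{6}$$

The interval between successive exits from the traps has mean $M^3/\rho\le2M^5$, and it visits any given state with probability at least $1/(4P)$. From any state, the next exit comes after mean time at most $3M^5$. Each trap has parameters $(W,M,P)$. Together with (3), this gives
$$H_{\max}\le11PM^5,\qquad H(i,j)\le39P^2M^4\ \text{ for $i,j$ in the same trap.}\tag{7}$$

The role of the decoy is to hide which round leads to a trap. To catch almost every entry, the monitor has to pay for a blocking set in most rounds. The next two subsections make this precise.

### C. Sampling with a Small Blocking Set

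**Lemma 2.** *If $\mathrm{bl}(G)\le k$, then a finite-state controller with at most $N$ states achieves $R\le7k/M^2$ and $\mathrm{AoII}\le2^8P^2M^4$.*

*Proof.* Let $S$ be a blocking set with $|S|\le k$. The monitor always sends Poisson background requests at rate $\gamma=M^{-2}$. It also keeps a counter, which is initially stopped. A delivery of the $s$th beacon state resets the counter to $s$. The counter then increases by one at the points of a Poisson process of rate $r$. It issues a request on reaching $\ell r+r/2$ for each $\ell\in S\cup\{m+1\}$, and stops after the last of these. By (5), this uses at most $N$ states.

*Accuracy of the counter.* Call a delivery of the $s$th beacon state *sound* if both of the following would hold in the absence of a later reset:

- Until it stops, the counter differs by less than $r/2$ from $s$ plus the number of advances since the delivery.
- Each request of the counter is followed by a completion mark before the next advance.

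The difference in the first condition is a fair $\pm1$ walk, and it suffices to control its first $2(m+2)r$ steps. Given the past, a beacon delivery is therefore unsound with probability at most
$$2e^{-r/(16(m+2))}+(m+1)\frac r\mu\le(m+3)M^{-5}\le M^{-4}.\tag{8}$$

Call a visit to the beacon *locked* if it contains a delivery. Suppose that the last delivery of a locked visit is sound. Then request $\ell\in S$ falls in the $\ell$th window after the beacon. If that window is slow, a delivery follows, whether the request starts a transmission or finds one in progress. There are two cases:

- If the source enters a trap, there is a delivery during the first pass, because $S$ blocks $G$.
- If it enters the decoy, the next beacon visit is locked, by request $m+1$ or by an earlier delivery.

*Sampling rate.* Let $\nu\le\mu$ be the rate of beacon deliveries. Those whose transmission was started by a background request have rate at most $\gamma$. Any other beacon delivery stems from the counter as set by the preceding beacon delivery. If that preceding delivery was sound, the new one is the first of its visit. Hence
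$$\nu\le\gamma+\rho+M^{-4}\nu,$$
which gives $\nu\le3M^{-2}$. Therefore, $R\le\gamma+(k+1)\nu\le7k/M^2$.

*Missed traps.* Given the past, a beacon visit contains a background request with probability $1-(1+\gamma/r)^{-r}\ge\gamma/2$. It is thus locked with probability at least $\gamma/4$.

Let $u$ be the rate of unlocked visits. Changes from unlocked to locked visits alternate with changes in the other direction. A change from locked to unlocked requires an entry to a trap or an unsound delivery. Consequently,
$$\frac\gamma4u\le\rho M^{-3}+\nu M^{-4},$$
and so $u\le5M^{-3}$.

Call a stay in a trap *missed* if its first pass contains no delivery. This requires an unlocked visit followed by an entry to a trap, or an unsound delivery. Missed stays therefore have rate at most $uM^{-3}+\nu M^{-4}\le8M^{-6}$.

*AoII.* After a delivery in a trap, $\hat X$ remains in that trap until the source leaves. Hence, $X$ and $\hat X$ lie in the same trap, except possibly during the first $m+1$ windows of a round and during the remainder of a missed stay. That remainder has conditional mean at most $2M^5$. The exceptional fraction of time is thus at most $(m+1)\rho+16/M\le17/M$. By (2) and (7),
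$$\mathrm{AoII}\le39P^2M^4+\frac{17}M\cdot11PM^5\le2^8P^2M^4.\qquad∎$$

### D. Sampling without a Small Blocking Set

**Lemma 3.** *Let $K$ be an integer with $1\le K\le\mathrm{bl}(G)$. Every policy with $R\le K/(16M^2)$ has $\mathrm{AoII}\ge M^5/(2^{12}P^3)$. This holds even if the monitor is told of each preemption immediately.*

*Proof.* Note that $K\le m$. Set
$$J=2KPM^3,\qquad x=\frac{M^5}{8P},\qquad w=\frac{2J}{x^2}=\frac{2^8KP^3}{M^7}.$$
For a given round, define its truncated cost as
$$Z=\min\big\{J,\ (\text{number of samples})+w\cdot(\text{area under the AoII curve})\big\}.$$
Let $\tau$ be the time at which the source leaves the beacon in this round. Let $\mathcal G$ consist of the monitor's seed and everything up to time $\tau$, except the routing choice made at $\tau$. We claim that
$$\mathbb E[Z\mid\mathcal G]\ge K/4.\tag{9}$$
All probabilities in the proof of (9) are conditional on $\mathcal G$.

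*A reference run.* The jump at $\tau$ leaves the sensor idle. Run the policy from $\tau$ in a fictitious system in which every transmission is preempted at the next tick and none is delivered. Let $g_1<g_2<\cdots$ be the sampling times of this run, with $g_j=\infty$ if there are fewer than $j$. These *reference samples* depend only on $\mathcal G$ and the tick times. They are independent of the later labels, routing choices and completion marks.

A reference sample *leaks* if a completion mark falls between it and the next tick. Each one leaks with probability at most $\mu/\Lambda=1/W$. Since every tick is a jump in a fast state, induction on $j$ gives the following property.

> (∗) The true run agrees with the reference run up to and including the start of the first reference sample that leaks or is taken in a slow state.

Let $\tau'$ be the time of the $(mr)$th advance after $\tau$. The advances divide $[\tau,\tau')$ into $m$ consecutive intervals, one for each window, regardless of the routing. Let $h=\Pr(g_K<\tau')$.

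*Case 1: $h\ge1/2$.* With probability at least $1/2-K/W\ge1/3$, we have $g_K<\tau'$ and none of the first $K$ reference samples leaks. Independently, the source enters the decoy with probability at least $3/4$. All decoy states are fast, so by (∗) the true run then takes at least $K$ samples. Thus $Z\ge K$ with probability at least $1/4$, which proves (9).

*Case 2: $h<1/2$.* Choose a trap that does not contain $\hat X(\tau)$, and condition on the source entering it. This event has probability $1/(2M^3)$ and is independent of the ticks, labels and completion marks.

Let $S$ be the set of indices of those among the $m$ intervals that contain a reference sample. With probability more than $1/2$, we have $|S|<K$, so some route has no lit node in the layers of $S$. The route of the first pass is independent of $S$. Therefore, with probability at least $1/(2P)$, all reference samples before $\tau'$ are taken in fast states. Call this event $E$.

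At $\tau'$ the source enters the pause. Let $\zeta$ be the time at which it leaves the trap. We exclude three events.

1. *One of the first $J$ reference samples leaks.* This has probability at most $J/W$.

2. *For some $j\le J$, the time $g_j$ lies in $[\tau',\zeta)$ and falls within a pass.* Condition on all tick times and on the labels up to $\tau'$. This fixes $g_j$, while the later labels remain independent. The event requires a release in $(\tau',g_j]$ that is followed by fewer than $mr$ advances up to $g_j$. For each $j$, a union bound over the releasing tick bounds its probability by
$$\frac1{W\Lambda}\sum_{i\ge0}\Pr\big(\mathrm{Bin}(i,r/\Lambda)<mr\big)=\frac{m\Lambda}{W\Lambda}=\frac mW,$$
since the sum is the mean number of ticks needed for $mr$ advances. The total over $j$ is at most $Jm/W$.

3. *$\zeta-\tau\le x$.* The source leaves the trap with intensity at most $1/(MW)$, so this has probability at most $x/M^5=1/(8P)$.

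The first two bounds sum to $J(m+1)/W\le4m^2P/M\le1/(8P)$. Hence, with probability at least $1/(4P)$, the event $E$ occurs and none of the three does. In that case, those of the first $J$ reference samples that precede $\zeta$ are all taken in fast states and do not leak.

If $g_J<\zeta$, then by (∗) the true run takes $J$ samples in the round. Otherwise, (∗) shows that nothing is delivered in $[\tau,\zeta)$. The estimate then stays outside the trap, and the area under the AoII curve is at least $x^2/2=J/w$. Either way, $Z=J$. It follows that
$$\mathbb E[Z\mid\mathcal G]\ge\frac1{2M^3}\cdot\frac1{4P}\cdot J=\frac K4,$$
which completes the proof of (9).

*Summing over rounds.* Sum (9) over the rounds with $\tau\le T$, noting that this event is determined by $\mathcal G$. At most one of these rounds is unfinished at $T$, and it contributes at most $J$. Dividing by $T$ and using (6), we obtain
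$$R+w\,\mathrm{AoII}\ge\frac{\rho K}4\ge\frac K{8M^2}.$$
If $R\le K/(16M^2)$, then $\mathrm{AoII}\ge K/(16M^2w)=M^5/(2^{12}P^3)$. ∎

## V. Inapproximability Results

For functions $\alpha$ and $\beta$ of $N$, the problem $\mathrm{Gap}(\alpha,\beta)$ is as follows. Given rational $\boldsymbol Q$, $\mu$, $b$ and $A$, written in binary, distinguish between
$$\mathrm{AoII}^*(b)\le A\qquad\text{and}\qquad\mathrm{AoII}^*(\beta b)>\alpha A.$$
Thus, $\alpha$ is the permitted loss in AoII and $\beta$ is the permitted factor of extra budget.

**Theorem 2.** *Fix $c\ge1$ and $0<\varepsilon<1$. The following hold even for sources with only two distinct holding rates.*

*a) $\mathrm{Gap}\big(2^{N^{1-\varepsilon}},(\log N)^c\big)$ is NP-hard.*

*b) $\mathrm{Gap}\big(2^{N^{1-\varepsilon}},2^{(\log N)^{1-\varepsilon}}\big)$ has no polynomial time algorithm, unless every problem in NP can be solved in quasi-polynomial time.*

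*c) $\mathrm{Gap}(N^c,c)$ is NP-hard even when all numerators and denominators in the input are bounded by a polynomial in $N$, whose degree depends on $c$.*

*Proof.* Take an instance from Fact 1, and let $G$ be the $d$-fold product of its maze, so that $n/2\le v\le n^{2d}$. By Lemma 1, either $\mathrm{bl}(G)\le k=k_0^d$ or $\mathrm{bl}(G)\ge K=K_0^d$. Build the source of $G$, and set
$$b=\frac{7k}{M^2},\qquad A=2^8P^2M^4.$$
By Lemmas 2 and 3, this is a valid reduction to $\mathrm{Gap}(\alpha,\beta)$ whenever
$$\alpha<\frac{M}{2^{20}P^5},\qquad\beta\le\frac{(c_0\log n)^d}{112},\tag{10}$$
because the second condition implies $\beta b\le K/(16M^2)$. It remains to choose $d$, $P$ and $M$. All inequalities below hold for large $n$.

For a) and b), take $P=v^m\le2^{v^2}$ and $M=2^y$, where $y=v^{\lceil3/\varepsilon\rceil}$. Then $M\ge32m^2P^2$ and $M/(2^{20}P^5)>2^{y/2}$. By (5), $N\le v^3y\le y^{1+\varepsilon}$, so
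$$N^{1-\varepsilon}\le y^{1-\varepsilon^2}\le y/2.$$
This gives the first condition in (10). For fixed $\varepsilon$, the instance is built in time $n^{O(d)}$, and $\log N=O(d\log n)$.

For a), take $d=\lceil c\rceil+1$. The reduction is polynomial, and $(c_0\log n)^d/112\ge(\log N)^c$.

For b), take $d=\lceil(\log n)^{2/\varepsilon}\rceil$. The reduction is quasi-polynomial. Since $\log N=O(d^{1+\varepsilon/2})$, we have $(\log N)^{1-\varepsilon}\le d$. Moreover, $(c_0\log n)^d/112\ge2^d$.

For c), take $d=1$. The maze consists of at most $n$ disjoint paths, so we may take $P=n$. Let $M$ be the least power of 2 that is at least $n^{5c+6}$. Then $N\le n^5$ by (5), and $M/(2^{20}P^5)>n^{5c}\ge N^c$. Also, $c_0\log n/112\ge c$. All numerators and denominators are polynomial in $n$, and $n\le2v\le2N$. ∎

Theorem 2 concerns the optimum value. It also limits the search for a good controller, as well as the Lagrangian approach used for the models in [3], [4] and [6].

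**Corollary 1.** *Fix $c\ge1$ and $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, neither of the following can be done in polynomial time.*

*a) Given that some finite-state controller with at most $N$ states has $R\le b$ and $\mathrm{AoII}\le A$, find a finite-state controller with $R\le(\log N)^cb$ and $\mathrm{AoII}\le2^{N^{1-\varepsilon}}A$.*

*b) Given $\eta>0$, approximate the infimum of $\mathrm{AoII}+\eta R$ over all policies within a factor $(\log N)^c$.*

*Proof.* a) A finite-state controller can be evaluated exactly in polynomial time with absorbing chains, as in [1]. The source, the estimate, the controller and the sensor's busy indicator form a finite CTMC, whose limiting distribution gives $R$. Let $\boldsymbol\pi_o$ and $\boldsymbol Q_o$ be the restrictions of this distribution and of the joint generator to the out-of-sync states. The last term in (1) has bounded mean, so $\mathrm{AoII}=-\boldsymbol\pi_o\boldsymbol Q_o^{-1}\boldsymbol1$.

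Now run the supposed algorithm, up to its time bound, on an instance from Theorem 2a, and evaluate its output. By Lemma 2, the output meets both targets if $\mathrm{bl}(G)\le k$. By Lemma 3, no output does if $\mathrm{bl}(G)\ge K$.

b) Apply Theorem 2a with exponent $c+1$, and let $\eta=A/b$. In one case, the infimum is at most $2A$. In the other, it is at least $\min\{\alpha,\beta\}A=(\log N)^{c+1}A$ for large $N$. ∎

**Remark 1.** Lemma 3 allows preemptions to be reported, and it uses only one property of the estimator, namely that it is constant between deliveries. Theorem 2 therefore remains true if preemptions are reported and the monitor may choose any estimate at each delivery.

**Remark 2.** The factor in Theorem 2 cannot be raised beyond an exponential of a polynomial in the input length. By (2), never sampling gives $\mathrm{AoII}\le H_{\max}$, and hitting times solve linear systems in $\boldsymbol Q$. Conversely, under any policy, synchronization is lost with intensity at least $\sigma_{\min}$ and regained with intensity at most $\sigma_{\max}+\mu$. The system is thus out of sync for a fraction at least $\sigma_{\min}/(2(\sigma_{\max}+\mu))$ of the time. From any such instant, it stays so for a further time $s$ with probability at least $e^{-(\sigma_{\max}+\mu)s}$. Integrating over $s$ gives $\mathrm{AoII}\ge\sigma_{\min}/(2(\sigma_{\max}+\mu)^2)$.

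## VI. Conclusions and Future Work

We examined how far the pull-based policies of [1] can be improved within the same system model. Their loss is unbounded already for five states. However, unless $\mathrm P=\mathrm{NP}$, no polynomial time method approximates the optimum within $2^{N^{1-\varepsilon}}$ on all sources, even with a polylogarithmic factor of extra budget.

Both constructions rely on the rule that a preempted transmission is not repeated. If the sensor resampled until a delivery occurred, the monitor would choose only one waiting time after each delivery, and the covering problem would not arise. It remains open whether the optimum can be approximated well for reversible sources, for bounded $\sigma_{\max}/\mu$, or with a polynomial factor of extra budget.
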